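\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\def\H{{\mathcal H}}
\def\R{{\mathcal R}}
\def\E{{\mathbb E}}
\def\P{{\mathbb P}}

\title{Online high-breakdown function-on-scalar regression\\ with a fixed number of stored curves}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that a regression estimator for streaming curves can resist almost one half of arbitrarily timed outliers while storing a number of curves that does not grow with the sample size. The main tool is a deterministic majority vote, valid in every normed space, that keeps a single vector and polylogarithmically many scalars. If a fraction $1/2+\delta$ of the stream lies in a ball of unknown radius $r$, its output is within $C(\delta)r$ of the centre, whatever the order of arrival. For covariates in general position, this gives an online function-on-scalar regression estimator with breakdown point above $1/2-\delta$, leverage points included. For independent clean data under standard conditions, any $m\le(1/2-\delta)n$ outliers leave this estimator within $O((m+1)/n)$ of the clean online geometric median estimator, almost surely and uniformly over adversaries who see the whole sample. In this setting a fixed number of scalars, depending on the law of the data, also suffices. The Gaussian limit and an online bootstrap remain valid when $m=o(\sqrt n)$. The constants and the time per observation can be exponentially large in terms of $1/\delta$, and the latter also in terms of the number of covariates.
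\end{abstract}

\section{Introduction}
\subsection{Robust regression in a stream of curves}
The function-on-scalar regression model is
\begin{equation}\label{model}
Y_i=X_i^T\beta+U_i,\qquad i=1,2,\ldots,
\end{equation}
where $X_i\in\mathbb R^d$, the curves $Y_i,U_i$ belong to a separable Hilbert space $\H$, and $\beta\in\H^d$. Building on \citet{Cardot2013}, \citet{Cheng2024} estimate $\beta$ by averaged stochastic gradient descent (ASGD) for the geometric median loss, and add an online bootstrap. Their estimator keeps $2d$ curves however long the stream is, and needs no moments of $U_i$.

Heavy tails are only one source of trouble in a stream. A failing sensor produces many bad curves in succession. An offline estimator ignores the order of the data, but a recursion does not. With step sizes proportional to $i^{-\alpha}$, a burst of $m$ bad curves can move the ASGD estimate by order $m^{2-\alpha}/n$ (Proposition~\ref{pr1}). For the choice $\alpha=3/4$ in \citet{Cheng2024}, slightly more than $n^{2/5}$ outliers invalidate root-$n$ inference, and slightly more than $n^{4/5}$ make the error diverge.

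The usual measure of resistance is the breakdown point, the smallest fraction of observations whose replacement can carry the estimate arbitrarily far \citep{Donoho1983}. For equivariant regression estimators its largest asymptotic value is $1/2$ \citep{Leroy1987}. The deterministic online methods known to us that approach this value keep a summary that grows with $n$. \citet{Bagchi2007} approximate least median of squares in fixed finite dimension with polylogarithmically many stored points. A coordinatewise median computed by the summary of \citet{Greenwald2001} costs the equivalent of order $\log n$ curves, and comparison-based quantile summaries cannot do better \citep{Cormode2020}. The remedian \citep{Bassett1990} with a fixed base uses logarithmic storage, and its breakdown point tends to zero. We ask whether high breakdown and the efficiency of the geometric median can be had with the storage of ASGD, that is, with a fixed number of curves.

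\subsection{Our contributions}
We answer this question affirmatively in three steps.

First, we construct a majority vote that stores \emph{one} vector (Theorem~\ref{th1} and Corollary~\ref{co1}). It works in any normed space, for data in any order, with no information about location or scale. All other information is carried by a short list of radii, whose length does not depend on the dimension of the space.

Second, we turn blocks of regression data into votes. For covariates in general position this gives breakdown point above $1/2-\delta$, with $O(d\delta^{-2}\log(d/\delta))$ stored curves and polylogarithmically many scalars (Theorem~\ref{th2}). Both covariates and responses may be corrupted.

Third, we use the vote to confine ASGD. Under Assumptions \ref{as1}--\ref{as3}, each outlier then costs $O(1/n)$, regardless of its size, its timing and what the adversary knows (Theorem~\ref{th3}). The whole memory can be fixed in advance, at a size depending on the law of the data. Alternatively, one procedure serves all these laws if the number of scalars grows, however slowly. With $o(\sqrt n)$ outliers the estimator has the Gaussian limit of the clean recursion and a valid online bootstrap (Theorem~\ref{th4}). For covariates bounded by a chosen clipping level, this limit is the one in \citet{Cheng2024}.

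The vote extends the cancellation idea of \citet{Boyer1991}, and moves its centre by a step resembling that of \citet{Weiszfeld1937}. The closest earlier result is due to \citet{Narayanan2018}, who locates a majority ball deterministically in linear time in any normed space. His approximation factor $O(1/\delta)$ is much better than ours, but that algorithm is given the radius and revisits the stored data. \citet{Diakonikolas2022} obtain near-optimal bias in one pass with memory nearly linear in the dimension, for independent draws from a contaminated distribution. \citet{Pesme2020} treat oblivious corruption of scalar responses. Neither model allows an adversary who sees the sample to choose the positions of the outliers. Our block fits are modelled on least median of squares \citep{Rousseeuw1984}, voting with balls recalls the interval votes of \citet{Marzullo1990}, and refining a high-breakdown pilot is the strategy of \citet{Yohai1987}.

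Section \ref{sec2} presents the vote and the breakdown result. Section \ref{sec3} treats efficient estimation, and Section \ref{sec4} the bootstrap. Proofs are in the Appendix.

\medskip\noindent{\bf Notation.}
We write $|x|$ for the Euclidean norm and $\|\theta\|^2=\sum_j\|\theta_j\|^2$ on $\H^d$. Put $\psi(u)=u/\|u\|$ and $\psi(0)=0$, and let $P_u$ be the projection onto $u^\perp$. An \emph{$m$-alteration} of a sample replaces at most $m$ of the pairs $(X_i,Y_i)$ by arbitrary values. Arithmetic is exact; a stored scalar is a real number or a counter of $O(\log n)$ bits. The constant $C$ may change from line to line.

\section{Online high-breakdown estimation}\label{sec2}
\subsection{A majority vote with one stored vector}
Let $E$ be a real normed space. A \emph{vote} is a pair $(y,s)\in E\times[0,\infty]$, read as the claim that the target is within $s$ of $y$. Fix $\kappa\in(0,1/4]$ and set
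\[
A=\lceil12/\kappa\rceil,\qquad C_0=2A^2(4A)^A .
\]
The state consists of a centre $c\in E$ and a finite multiset $\R\subset[0,\infty)$ of radii, stored as values with multiplicities. Initially $\R$ is empty, and $c$ is the first $y$ with $s<\infty$. A vote with $s=\infty$ is counted but changes nothing. Every other vote triggers the following \emph{step} $A$ times in succession.

\begin{enumerate}
\item Put $\rho=\|y-c\|$. Obtain $a$ by rounding $A\max(\rho,As)$ up to the grid $\{0\}\cup\{2^ja_1:j\in\mathbb Z\}$, where $a_1$ is the first positive value of $A\max(\rho,As)$ in the stream.
\item (\emph{Deposit.}) If $\rho\le As$, insert one copy of $a$ into $\R$.
\item (\emph{Pull.}) If $\rho>As$, insert two copies of $a$ and compute $\eta=(\sum_{R\in\R}1/R)^{-1}$, with $\eta=0$ if some radius is zero. Move $c$ a distance $\min(\eta,\rho)$ along the segment towards $y$. Then delete one smallest radius.
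\item Thin $\R$ by rule M or by rule D. The same rule is used throughout.
\end{enumerate}

\noindent\emph{Rule M.} After the $u$th step, do the following for each $j\ge1$ with $2^j\mid u$, in increasing order of $j$. Sort the surviving radii inserted during the last $2^j$ steps. Cut them into consecutive runs of length $\lceil2^{j+1}/(4Aj^2)\rceil$, the last run possibly shorter, and raise each radius to the maximum of its run.

\smallskip\noindent\emph{Rule D, with capacity $K$.} While $\R$ has more than $K$ distinct values, delete one copy of each.
\smallskip

These two rules adapt the devices of \citet{Munro1980} and \citet{Misra1982}. After $t$ votes, rule M stores $O(A\log^3(At))$ scalars and rule D stores $O(K)$. The output is the current centre $c_t$ and the radius $S_t=C_0\hat s_t$, where $\hat s_t$ is the $\lceil3A\kappa t\rceil$th smallest element of $\R$, or $\infty$ if there is none.

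Small radii make $\eta$ small, so they hold the centre in place. A distant vote must wear them away one at a time, as in the classical majority vote. The construction ensures that a step towards the target undoes, up to $O(1/A)$, the damage of any one step.

Fix $\theta\in E$ and $0\le r_-\le r$ with $r>0$. Call a vote \emph{favourable} if $r_-\le s\le r$ and $\|y-\theta\|\le r$, and \emph{hostile} if $\|y-\theta\|>s+r$. Let $F_t$ and $H_t$ count these among the first $t$ votes. Under rule M, every pair $(r_-,r)$ is called \emph{admissible}. Under rule D, the pair is admissible if
\[
r_->0\quad\text{and}\quad K\ge A\{1+\log_2(C_0r/r_-)\}.
\]

\begin{theorem}\label{th1}
Let $(r_-,r)$ be admissible, $t\ge1$ and $F_t-H_t\ge4\kappa t$.
\begin{enumerate}
\item[(a)] We have $\|c_t-\theta\|\le C_0r$ and $S_t\le C_0^2r$.
\item[(b)] Suppose also that $r_->0$, that $(r_-,C_0r)$ is admissible, and that all but at most $\kappa t/2$ of the votes satisfy $s\ge r_-$ and $\|y-\theta\|\le s$. Then $\|c_t-\theta\|\le S_t/2$ and $S_t\ge r_-$.
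\end{enumerate}
\end{theorem}

Taking $s=0$, $r_-=0$, $\kappa=\delta/2$ and rule M gives the result for location.

\begin{corollary}\label{co1}
For every $\delta\in(0,1/2]$ and every normed space, there is a deterministic one-pass estimator storing one vector and $O(\delta^{-1}\log^3(n/\delta))$ scalars with the following property. If a ball with centre $\theta$ and radius $r$ contains $(1/2+\delta)n$ of the first $n$ points, the estimate is within $C_0r$ of $\theta$. The estimator is equivariant under translations, dilations and linear isometries.
\end{corollary}

\subsection{Breakdown point for regression}
Fix $\delta\in(0,1/4]$. Choose the smallest $p$ for which $\ell=2p$ and $q=\lfloor\delta p/2\rfloor$ satisfy
\begin{equation}\label{block}
q\ge4d,\qquad(1+\ell^d)\exp\{-q^2/(2\ell)\}\le\delta/64 .
\end{equation}
Then $\ell=O(d\delta^{-2}\log(d/\delta))$. Read the data in consecutive blocks of size $\ell$. From now on, estimates are reported at sample sizes $n$ that are multiples of $\ell$.

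For a set $J$ of $d$ indices, let $X_J$ be the matrix with rows $X_i^T$, $i\in J$. For a subset $I$ of a block with $|I|\ge d$, let $\nu(I)$ be the largest spectral norm $\|X_J^{-1}\|$ over $d$-subsets $J\subset I$, with $\nu(I)=\infty$ if one of these matrices is singular. If $\nu(I)<\infty$, let $\theta_I$ fit the first $d$ observations of $I$ exactly, and put
\[
\varrho(I)=\max_{i\in I}\|Y_i-X_i^T\theta_I\|,\qquad
s(I)=(1+12\ell/q)\sqrt d\,\nu(I)\varrho(I).
\]
Otherwise put $s(I)=\infty$. For each $h=p+q,\ldots,2p$, the block casts the vote $(\theta_I,s(I))$ for the set $I$ that minimizes $s(I)$ subject to $|I|=h$, with ties broken lexicographically. Run the vote in $E=\H^d$ with $\kappa=\delta/4$. Denote its output after $n$ observations by $(c^{(n)},S^{(n)})$.

Our bounds use two quantities attached to the $j$th block $B_j$ of the \emph{unaltered} sample:
\begin{align*}
\overline r_j(\theta)&=2\max\Big\{\max_{I\subset B_j,\,|I|\ge p+q}s(I),\ \sqrt d\,\nu(B_j)\max_{i\in B_j}\|Y_i-X_i^T\theta\|\Big\},\\
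\underline r_j&=\min_{I\subset B_j,\,|I|=d+1}\nu(I)\inf_{\vartheta\in\H^d}\max_{i\in I}\|Y_i-X_i^T\vartheta\|.
\end{align*}

\begin{theorem}\label{th2}
Consider any sample of size $n$ in which any $d$ covariate vectors from the same block are linearly independent. Fix $\theta\in\H^d$ and put $r=\max_j\overline r_j(\theta)$. Use rule M, or use rule D and suppose that $(\min_j\underline r_j,r)$ is admissible. Then every $m$-alteration with $m\le(1/2-\delta)n$ gives
\[
\|c^{(n)}-\theta\|\le C_0r,\qquad S^{(n)}\le C_0^2r .
\]
In particular, every estimator taking values in the ball with centre $c^{(n)}$ and radius $S^{(n)}$ has breakdown point above $1/2-\delta$ at this sample.
\end{theorem}

The centre $c^{(n)}$ is regression and scale equivariant, and the procedure stores $O(\ell)$ curves.

\section{Efficient online estimation}\label{sec3}
We make the following assumptions on the clean data in \eqref{model}.
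\begin{assumption}\label{as1}
The pairs $(X_i,U_i)$ are independent copies of $(X,U)$, with $X$ independent of $U$ and $\E|X|^2<\infty$. The vectors $X_1,\ldots,X_d$ are almost surely linearly independent.
\end{assumption}
\begin{assumption}\label{as2}
Zero is a geometric median of $U$, that is, $\E(\|U-z\|-\|U\|)\ge0$ for all $z\in\H$.
\end{assumption}
\begin{assumption}\label{as3}
$\sup_{z\in\H}\E\|U-z\|^{-2}<\infty$.
\end{assumption}
These follow the conditions of \citet{Cheng2024}, except that we also require general position. This allows an intercept but excludes dummy covariates.

Fix $\gamma,\tau>0$ and $\alpha\in(1/2,1)$. Put $\gamma_i=\gamma i^{-\alpha}$ and $\tilde X=X\min(1,\tau/|X|)$. Our benchmark is the recursion
\begin{equation}\label{sgd}
\beta_i=\beta_{i-1}+\gamma_i\omega_i\tilde X_i\psi(Y_i-X_i^T\beta_{i-1}),\qquad
\bar\beta_i=\bar\beta_{i-1}+(\beta_i-\bar\beta_{i-1})/i,
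\end{equation}
run on the \emph{clean} data from a deterministic $\beta_0$. Here $\omega_i=1$; random weights appear in Section~\ref{sec4}. If $|X|\le\tau$, this is the recursion of \citet{Cheng2024}. It is sensitive to bursts even in the simplest model.

\begin{proposition}\label{pr1}
Let Assumptions \ref{as1}--\ref{as3} hold with $d=1$, $X\equiv1\le\tau$ and $\|U\|\le1$, and let $\beta_0=\beta$. There are $c_*>0$ and an almost surely finite $T$ such that, for all $n\ge m\ge T$, replacing the first $m$ responses by a suitable curve changes $\bar\beta_n$ by at least $c_*m^{2-\alpha}/n$.
\end{proposition}

Our estimator $\bar b_n$ is defined as follows. At the end of the first block that casts a vote with $s<\infty$, set $b=\bar b=c$. Afterwards, update $(b_i,\bar b_i)$ by \eqref{sgd} on the observed, possibly altered, data. At the end of each block, including that first one, project both onto the closed ball with centre $c^{(i)}$ and radius $S^{(i)}$. The estimator is regression equivariant, needs $2d$ further curves, and is covered by Theorem~\ref{th2}.

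\begin{theorem}\label{th3}
Let Assumptions \ref{as1}--\ref{as3} hold. There are constants $K_0$ and $C$, depending on the tuning constants and the law of $(X,U)$ but not on $\beta$, with the following property. Use rule M, or rule D with a fixed capacity $K\ge K_0$, or rule D with a deterministic capacity that increases to infinity along the stream. Then there is an almost surely finite $T$ such that
\begin{equation}\label{main}
\|\bar b_n-\bar\beta_n\|\le C\,\frac{m+T}{n}
\end{equation}
simultaneously for all $n\ge T$, all $m\le(1/2-\delta)n$ and all $m$-alterations of the first $n$ observations.
\end{theorem}

The variable $T$ does not depend on the alteration. The adversary may therefore know the algorithm and the entire clean sequence, including its future. With a fixed capacity, the numbers of stored curves and of stored scalars are both independent of $n$.

\section{Online bootstrap inference}\label{sec4}
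We use the random weights of \citet{Fang2018}. A replicate $\bar b_n^*$ is computed like $\bar b_n$, with the same balls, but with independent weights $\omega_i$ that equal $0$ or $2$ with probability $1/2$ each. A replicate costs $2d$ curves. Define
\[
\Gamma=\E(\tilde XX^T)\otimes\E(P_U/\|U\|),\qquad
\Omega=\Gamma^{-1}\big[\E(\tilde X\tilde X^T)\otimes\E\{\psi(U)\otimes\psi(U)\}\big]\Gamma^{-1}.
\]

\begin{theorem}\label{th4}
In the setting of Theorem \ref{th3}, let the first $n$ observations undergo an $m_n$-alteration that is a measurable function of the clean sequence, with $m_n=o(\sqrt n)$. Then
\[
\sqrt n(\bar b_n-\beta)\xrightarrow{\mathcal L}N(0,\Omega)\quad\text{in }\H^d .
\]
Given the clean sequence, the law of $\sqrt n(\bar b_n^*-\bar b_n)$ converges weakly in probability to the same limit.
\end{theorem}

Hence the bootstrap gives asymptotically exact confidence balls for $\beta$, and intervals for continuous linear functionals with positive limiting variance. If $|X|\le\tau$, then $\Omega$ is the covariance in Theorem 2 of \citet{Cheng2024}, so the protection costs no first-order efficiency relative to their estimator.

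\section{Conclusion}
High breakdown in a stream of curves does not require a growing collection of curves. One vector and a list of radii locate a majority. Combined with ASGD, they give an estimator whose error grows only linearly in the number of outliers.

These results establish what is possible with limited memory, and we have not evaluated the procedure numerically. Our bound on the approximation factor is $C_0=\exp\{O(\delta^{-1}\log\delta^{-1})\}$. Exhaustive search within a block takes time exponential in $\ell$, although independent of $n$. The refined estimator, like ASGD, is not scale equivariant, because $\gamma$ is fixed. It would be useful to know whether one stored vector permits an approximation factor polynomial in $1/\delta$.

\appendix
\section{Some useful lemmas}
\subsection{A potential for the vote}
For a multiset $\R$, let $w_i(\R)$ be the sum of the reciprocals that remain after the $i-1$ smallest radii are deleted. Here $1/0=\infty$, and $w_i=0$ for $i>|\R|$. Let $\R^-$ be $\R$ with one smallest radius deleted, and let $\R+a$ be $\R$ with one copy of $a$ added.

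Define a continuous function $V_\R$ on $[0,\infty)$ as follows. The value $V_\R(0)$ is the number of zero radii, and the right derivative is $w_i(\R)$ wherever $i-1\le V_\R<i$. Thus $V_\R$ is nondecreasing and concave, and it reaches level $j\le|\R|$ at $\sum_{i\le j}1/w_i$. It counts the steps needed to travel a given distance if each step also deletes a smallest radius.

\begin{lemma}\label{le1}
For $D,x\ge0$:
\begin{enumerate}
\item[(i)] If $\R\ne\emptyset$, then $V_\R(D+1/w_1(\R))=1+V_{\R^-}(D)$.
\item[(ii)] Raising or deleting radii does not increase $V$. Also, $V_{(\R+a)^-}\le V_\R$.
\item[(iii)] If $a>0$, then $V_{\R+a}(D)\le V_\R(D)+D/a$.
\item[(iv)] If $w_1(\R)<\infty$, then $V_\R(0)=0$ and $V_\R(D+x)\le V_\R(D)+w_1(\R)x$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (i) follows from $w_i(\R^-)=w_{i+1}(\R)$. Part (iv) holds because $w_i$ is nonincreasing in $i$. Note that $w_i$ is the least reciprocal sum obtainable by deleting at most $i-1$ elements. So the operations in (ii) increase no $w_i$, and each level of $V$ is reached no earlier. For the same reason, $w_i(\R+a)\le w_i(\R)+1/a$. Since $V_{\R+a}\ge V_\R$, the right derivative of $V_{\R+a}$ exceeds that of $V_\R$ by at most $1/a$. The two functions agree at zero, which proves (iii).
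\end{proof}

Fix $\theta,r_-,r$, and let $N_\R(\sigma)$ count the radii in $[r_-,\sigma]$.

\begin{lemma}\label{le2}
If $(r_-,r)$ is admissible, then for each $\sigma\le C_0r$ the total reduction of $N_\R(\sigma)$ caused by thinning during the first $t$ votes is at most $t$. If $r_->0$ and the capacity of rule D increases to infinity, the same holds for all $t$ beyond a threshold depending only on $A$, $r/r_-$ and the capacities. Rule M stores $O(A\log^3(At))$ scalars.
\end{lemma}
\begin{proof}
There are $u\le At$ steps. Under rule M, an operation at level $j$ can push radii past $\sigma$ only within one run. It therefore loses at most $2^{j+1}/(4Aj^2)$ of them. There are at most $u/2^j$ such operations, so the total is at most $(u/2A)\sum_jj^{-2}\le t$. It suffices to keep one group of radii for each nonzero binary digit of $u$. A group at level $j\ge1$ comes from at most $2^{j+1}$ insertions and so has at most $4Aj^2$ distinct values. This gives the memory bound.

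Each step increases $|\R|$ by one, and each round of rule D deletes $K+1$ radii. So there are at most $At/(K+1)$ rounds, or $o(t)$ rounds if the capacity tends to infinity. A round lowers $N_\R(\sigma)$ by at most the number of grid points in $[r_-,C_0r]$, which is at most $1+\log_2(C_0r/r_-)$.
\end{proof}

Write $D=\|c-\theta\|$ and $\sigma_0=2A^2r$, and define
\[
W_\sigma=\begin{cases}V_\R(D),&D>\sigma,\\-N_\R(\sigma),&D\le\sigma.\end{cases}
\]

\begin{lemma}\label{le3}
If $(r_-,r)$ is admissible, then after $t$ votes, at least one with $s<\infty$, some $\sigma\in[\sigma_0,C_0r]$ satisfies $W_\sigma\le A(H_t-F_t)+12t$.
\end{lemma}
\begin{proof}
Let $\Lambda=A\log(4A)=\log(C_0r/\sigma_0)$. Let $W$ be the average of $W_\sigma$ under the probability measure $d\sigma/(\Lambda\sigma)$ on $[\sigma_0,C_0r]$. Initially $W=0$.

Consider one step before thinning, and mark the new state with primes. Put $\R_1=\R+a$ and $\R_2=\R_1+a$. In a pull, $\eta=1/w_1(\R_2)$ and $\R'=\R_2^-$. We always have $W'_\sigma\le V_{\R'}(D')$ and $N_{\R'}(\sigma)\ge N_\R(\sigma)-1$.

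\smallskip\emph{Step 1: an arbitrary vote.} In a pull, $D'\le D+\eta\le D+1/w_1(\R_1)$. Lemma \ref{le1}(i) and (ii) give
\begin{equation}\label{one}
V_{\R'}(D')\le V_{\R_1}(D+1/w_1(\R_1))=1+V_{\R_1^-}(D)\le1+V_\R(D).
\end{equation}
The same chain holds for a deposit, where $\R'=\R_1$ and $D'=D$. Hence $W'_\sigma-W_\sigma\le1$ unless $D\le\sigma<D'$. In that case the centre has moved, so $w_1(\R)<\infty$, and
\[
W'_\sigma-W_\sigma\le1+V_\R(\sigma)+N_\R(\sigma)\le1+2\sigma w_1(\R).
\]
Since $(D'-D)w_1(\R)\le1$, integration gives $W'-W\le1+2/\Lambda\le1+2/A$.

\smallskip\emph{Step 2: a vote that is not hostile.} Put $z=\|y-\theta\|\le s+r$. In a pull, $As<\rho\le D+s+r$. It follows that
\begin{equation}\label{zbound}
z\le r+\frac{D+r}{A-1}\le\frac2A\max(D,\sigma_0),\qquad \rho\le\frac43(D+r).
\end{equation}
Convexity of the norm gives $D'\le\max(D,z)\le\max(D,\sigma_0)$. Call a pull a \emph{jump} if $\eta>\rho$. After a jump $c=y$ and the remaining steps of the vote are deposits, so each vote makes at most one jump.

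Suppose first that $\sigma\ge D$. Then also $\sigma\ge D'$, and only $N$ matters. A deposit does not lower $N$. If the vote is favourable, it raises $N$ by one, because $r_-\le a\le2A^2r\le\sigma$. In a pull with $\sigma\ge4AD$, \eqref{zbound} and $\sigma\ge8Ar$ give
\[
a\le2A\rho\le\tfrac83A(D+r)\le\sigma .
\]
If $a\ge r_-$, as holds for a favourable vote, $N$ rises by at least one. If $a<r_-$, the deleted radius is also below $r_-$, and $N$ is unchanged. The remaining values $\sigma\in[D,4AD)$ have measure at most $1/A$, and for them $N$ falls by at most one.

Suppose next that $\sigma<D$, so that $r<D/(2A^2)$. In a deposit, $D\le(A+1)s+r$, and hence $D\le2As$. The vote is then not favourable. As $a\ge A^2s$, Lemma \ref{le1}(iii) shows that $V$ rises by at most $2/A$.

In a pull, $z\le2D/A$, so $\rho\ge D/2$ and $a\ge AD/2$. Two applications of Lemma \ref{le1}(iii) give $V_{\R_2}(D)\le V_\R(D)+4/A$. For a jump, this also bounds $V_{\R'}(D')$, since $D'\le D$. For any other pull, convexity and $\rho\le D+z$ give
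\[
D'\le D-\eta\,\frac{D-z}{\rho}\le D-\eta+\frac{4\eta}A .
\]
By Lemma \ref{le1}(i) and (iv), or by (i) alone if $\eta=0$,
\[
V_{\R'}(D')=V_{\R_2}(D'+\eta)-1\le V_{\R_2}(D)+\frac4A-1\le V_\R(D)+\frac8A-1 .
\]
Integrating over $\sigma$, we get $W'-W\le10/A$ for every step of a vote that is not hostile. For a step of a favourable vote other than a jump, we get $W'-W\le-1+10/A$.

\smallskip\emph{Step 3: summation.} Over its $A$ steps, a favourable vote adds at most $-A+11$ to $W$, a hostile vote at most $A+2$, and any other vote at most $10$. Thinning does not increase $V$, so by Lemma \ref{le2} it adds at most $t$ in total. Thus $W\le A(H_t-F_t)+12t$, and some $W_\sigma$ is no larger than this average.
\end{proof}

\subsection{The votes of one block}
\begin{lemma}\label{le4}
Let block $j$ have $\nu(B_j)<\infty$ before alteration, and let $o$ of its observations be altered. If $r\ge\overline r_j(\theta)$ and $r_-\le\underline r_j$, its favourable votes outnumber its hostile votes by at least $p-q-o$.
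\end{lemma}
\begin{proof}
Consider the vote $(\theta_I,s(I))$ of size $h$. If $s(I)=\infty$, it is not hostile. Otherwise, if $h\ge o+d$, then $I$ contains a set $J$ of $d$ unaltered indices. Subtracting the residuals of $\theta_I$ and $\theta$ on $J$ gives
\begin{equation}\label{fit}
\|\theta_I-\theta\|\le\|X_J^{-1}\|\sqrt d\,\Big\{\varrho(I)+\max_{i\in J}\|Y_i-X_i^T\theta\|\Big\}\le s(I)+r/2 .
\end{equation}
So at most $(o+d-p-q)_+\le(o-p)_+$ votes are hostile.

If $h\le2p-o$, an unaltered set of size $h$ is available, so $s(I)\le r/2$. Moreover $h-o\ge2q\ge d+1$. Therefore \eqref{fit} applies, and $I$ contains $d+1$ unaltered indices, which gives $s(I)\ge\underline r_j$. This vote is favourable. The difference of the two counts is at least $(p-q-o)_+-(o-p)_+\ge p-q-o$.
\end{proof}

Assumption \ref{as3} gives $\P(\|U-z\|\le\epsilon)\le C\epsilon^2$ for all $z$. Covering segments by small balls shows that $U$ puts no mass on any line. In particular it has no atoms, and Assumption \ref{as2} then implies $\E\psi(U)=0$.

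\begin{lemma}\label{le5}
Under Assumptions \ref{as1}--\ref{as3} there are $0<r_-\le r<\infty$, not depending on $\beta$, such that a clean block has the following properties with probability at least $1-\delta/32$: $\overline r_j(\beta)\le r$, $\underline r_j\ge r_-$, and all its votes satisfy $\|y-\beta\|\le s$.
\end{lemma}
\begin{proof}
Almost surely $\overline r_j(\beta)<\infty$. For $d+1$ indices, choose a unit vector $v$, depending only on the covariates, with $\sum v_iX_i=0$. The same combination of the residuals of any fit equals $\sum v_iU_i$, which is almost surely nonzero. Thus $\underline r_j>0$. Both quantities are functions of the $(X_i,U_i)$ alone. So we can choose $r_-$ and $r$ such that the first two properties hold with probability at least $1-\delta/64$.

Let $u_*=\inf\{u:\P(\|U\|\le u)\ge1/2\}>0$, $\zeta=q/(4\ell)$ and $\varrho_0=\zeta u_*/3$. We claim that
\begin{equation}\label{small}
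\pi_z:=\P(\|U-z\|\le\varrho_0)\le1/2+\zeta\quad\text{for all }z .
\end{equation}
This is a version of a familiar property of the geometric median \citep{Minsker2015}. If it fails at $z$, then
\[
0\ge\E(\|U\|-\|U-z\|)\ge\pi_z(\|z\|-2\varrho_0)-(1-\pi_z)\|z\|\ge2\zeta\|z\|-2\varrho_0 .
\]
Hence $u_*\le\varrho_0+\|z\|\le2\varrho_0/\zeta<u_*$, a contradiction.

Condition on the $d$ observations that define an exact fit. By \eqref{small} and the independence of $X$ and $U$, each other observation has residual at most $\varrho_0$ with probability at most $1/2+\zeta$, independently. By Hoeffding's inequality and $d\le q/4$, the probability that $p+q$ residuals in the block are this small is at most $\exp\{-q^2/(2\ell)\}$. The same bound applies to the event that fewer than $p-q/2$ indices have $\|U_i\|\le u_*$.

There are at most $\ell^d$ exact fits. By \eqref{block}, with probability at least $1-\delta/64$, every $I$ with $|I|\ge p+q$ therefore has $\varrho(I)>\varrho_0$ and contains $d$ indices with $\|U_i\|\le u_*$. The first inequality in \eqref{fit} now gives $\|\theta_I-\beta\|\le\sqrt d\,\nu(I)\varrho(I)(1+3/\zeta)=s(I)$.
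\end{proof}

\subsection{The gradient recursion}
In this subsection Assumptions \ref{as1}--\ref{as3} hold, and the weights $\omega_i$ are either all one or as in Section \ref{sec4}. For $u\ne0$,
\begin{gather}
\|\psi(u)-\psi(u-z)\|\le\frac{2\|z\|}{\|u\|},\qquad
\Big\|\psi(u-z)-\psi(u)+\frac{P_uz}{\|u\|}\Big\|\le\frac{C\|z\|^2}{\|u\|^2},\label{lip}\\
\langle z,\psi(u)-\psi(u-z)\rangle\ge\frac{\|P_uz\|^2}{2(\|u\|+\|z\|)} .\label{mono}
\end{gather}
The first bound is the triangle inequality. The second is Taylor's formula if $\|z\|\le\|u\|/2$, and is immediate otherwise. For \eqref{mono}, let $\phi$ be the angle between $u$ and $v=u-z$; the case $v=0$ is trivial. The left side equals $(\|u\|+\|v\|)(1-\cos\phi)$, which is at least $\|v\|\sin^2\phi/2=\|P_uz\|^2/(2\|v\|)$.

Call a clean block \emph{contracting} if $\mu\le\|U_i\|\le1/\mu$, $|X_i|\le1/\mu$ and $\omega_i\ge1$ throughout the block, and
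\[
\sum_i\|P_{U_i}X_i^Te\|^2\ge\mu\|e\|^2\quad\text{for all }e\in\H^d .
\]
For a small fixed $\mu>0$ this event has probability $\pi_0>0$. Indeed, the support of $X$ contains a basis $x_1,\ldots,x_d$, and that of $U$ contains linearly independent $v,v'$. The operator $P_v+P_{v'}$ is bounded below by a positive multiple of the identity. So the $2d\le\ell$ points $(x_k,v),(x_k,v')$ give such an inequality, and it persists in a neighbourhood of them.

\begin{lemma}\label{le6}
The operator $\Gamma$ has a bounded inverse, $\beta_n\to\beta$ almost surely, and
\[
\sqrt n(\bar\beta_n-\beta)=\Gamma^{-1}n^{-1/2}\sum_{i\le n}\omega_i\tilde X_i\psi(U_i)+o_p(1).
\]
\end{lemma}
\begin{proof}
We follow the argument of \citet{Polyak1992}. Put $\Delta_i=\beta_i-\beta$ and $\Phi(\Delta)=-\E\tilde X\psi(U-X^T\Delta)$, so that $\Phi(0)=0$. Sum \eqref{mono} over a block, take expectations, and keep only contracting blocks. This gives $\langle\Delta,\Phi(\Delta)\rangle\ge c_1\|\Delta\|^2/(1+\|\Delta\|)$ for some $c_1>0$. In the same way, the bounded self-adjoint operator $\Gamma$ is bounded below. By \eqref{lip}, $\|\Phi(\Delta)-\Gamma\Delta\|\le C\|\Delta\|^2$.

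Conditionally on the past, the mean of $\|\Delta_i\|^2$ is at most
\[
\|\Delta_{i-1}\|^2-2\gamma_i\langle\Delta_{i-1},\Phi(\Delta_{i-1})\rangle+4\tau^2\gamma_i^2 .
\]
The theorem of \citet{Robbins1971} shows that $\|\Delta_i\|$ converges and that $\sum\gamma_i\langle\Delta_{i-1},\Phi(\Delta_{i-1})\rangle<\infty$. Hence $\Delta_i\to0$ almost surely. For fixed $L$, the numbers $v_i=\E[\|\Delta_i\|^2;\max_{k\le i}\|\Delta_k\|\le L]$ satisfy $v_i\le(1-c_L\gamma_i)v_{i-1}+4\tau^2\gamma_i^2$ for large $i$, with $c_L>0$. Therefore $v_i=O(\gamma_i)$.

Finally,
\[
\Gamma\Delta_{i-1}=\omega_i\tilde X_i\psi(U_i)+\xi_i+(\Delta_{i-1}-\Delta_i)/\gamma_i+O(\|\Delta_{i-1}\|^2),
\]
where, by \eqref{lip}, $\xi_i$ is a martingale difference with conditional second moment at most $C\|\Delta_{i-1}\|^2$. Sum over $i\le n$, using summation by parts for the third term. On $\{\sup_i\|\Delta_i\|\le L\}$, the last three sums are $O_p(n^{(1-\alpha)/2})$, $O_p(n^{\alpha/2})$ and $O_p(n^{1-\alpha})$. All are $o_p(\sqrt n)$. Letting $L\to\infty$ completes the proof.
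\end{proof}

\begin{lemma}\label{le7}
For each $L$ there are a constant $C$ and an almost surely finite $T$ with the following property. Let $j_0\ge T$. For $j_0\ell<i\le n$, let $b_i$ follow the first recursion in \eqref{sgd}, with the same weights as $\beta_i$, on any $m$-alteration. At the end of a block, $b_i$ may be replaced by any point no farther from $\beta_i$. Suppose that after these replacements $E_j:=\|b_{j\ell}-\beta_{j\ell}\|\le L$ for $j_0\le j\le n/\ell$. Then the values before replacement satisfy
\[
\sum_{j_0\ell<i\le n}\|b_i-\beta_i\|\le C(j_0+m).
\]
\end{lemma}
\begin{proof}
Put $e_i=b_i-\beta_i$. From the clean data define $u_i=U_i-X_i^T\Delta_{i-1}$ and $G_i=4\tau|X_i|/\|u_i\|$. Assumptions \ref{as1} and \ref{as3} give $\sup_i\E G_i^2<\infty$. So the block sums $\chi_j=\sum_{i\in B_j}\gamma_i^2G_i^2$ are almost surely summable. At an unaltered observation, \eqref{lip} and \eqref{mono} give $\|e_i-e_{i-1}\|\le\gamma_iG_i\|e_{i-1}\|$ and
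\begin{equation}\label{contract}
\|e_i\|^2\le(1+\gamma_i^2G_i^2)\|e_{i-1}\|^2-\gamma_i\omega_i\min(1,\tau/|X_i|)\,
\frac{\|P_{u_i}X_i^Te_{i-1}\|^2}{\|u_i\|+|X_i|\,\|e_{i-1}\|}.
\end{equation}

Let $g_j=\gamma_{j\ell}$, and let $I_j$ indicate that clean block $j$ is contracting. As $\Delta_i\to0$, we have $\|u_i-U_i\|\to0$ and $\|P_{u_i}-P_{U_i}\|\to0$ uniformly over contracting blocks. On a late unaltered contracting block, $G_i$ is thus bounded, and $e_i$ differs from its starting value by $O(g_jE_{j-1})$. Summing \eqref{contract} over the block shows that the norm of $e$ shrinks by a factor $e^{-c_2g_j}$, for a constant $c_2>0$. On any unaltered block it grows by a factor at most $e^{\chi_j}$.

Every update has length at most $2\tau\gamma_i$. Altering a block therefore changes the iterates within it by at most $Cg_j$. Writing $O_j$ for the indicator that block $j$ is altered, we obtain for all large $j$
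\[
E_j\le\exp(\chi_j-c_2g_jI_j)E_{j-1}+Cg_jO_j .
\]
Here the meaning of ``large'' depends only on the clean sequence and the weights.

The $I_j$ are independent and $\sum g_j^2<\infty$, so $\sum g_j(I_j-\pi_0)$ converges almost surely. Consequently, for all large $k$,
\[
\sum_{j\ge k}\ \prod_{k<l\le j}\exp(\chi_l-c_2g_lI_l)\le2\sum_{j\ge k}\exp\Big(-c_2\pi_0\sum_{k<l\le j}g_l\Big)\le\frac C{g_k}.
\]
For the last bound, the inner sum is at least a constant times $(j-k)g_k$ for $j\le2k$, and a constant times $j^{1-\alpha}$ for $j>2k$. Iterating the recursion gives
\[
\sum_{j\ge j_0}E_j\le C\Big(L/g_{j_0}+\sum_jO_j\Big)\le C(j_0+m).
\]
Within a late block $j$ we have $\|e_i\|\le2E_{j-1}+Cg_jO_j$, and the result follows.
\end{proof}

\section{Main proofs}
\subsection{Proof of Theorem \ref{th1}}
Since $12\le A\kappa$, Lemma \ref{le3} gives $\sigma\le C_0r$ with $W_\sigma\le-3A\kappa t$. As $V\ge0$, this forces $D\le\sigma$ and $N_\R(\sigma)\ge3A\kappa t$. Hence $\hat s_t\le C_0r$, which proves (a).

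For (b), put $r'=\hat s_t/A^2\le C_0r$. The number of radii not exceeding $\hat s_t$ can increase only in a step with $a\le\hat s_t$, and then by one. Since $a\ge A^2s$, at least $3\kappa t$ votes have $s\le r'$. At least $5\kappa t/2$ of these also satisfy $s\ge r_-$ and $\|y-\theta\|\le s$. Thus $r'\ge r_-$, and $(r_-,r')$ is admissible. For this pair, $F_t\ge5\kappa t/2$ and $H_t\le\kappa t/2$. Lemma \ref{le3} gives $\sigma\le C_0r'$ with $W_\sigma\le-A\kappa t<0$. Therefore $D\le C_0r'=S_t/A^2\le S_t/2$, and $S_t\ge r'\ge r_-$. \qed

\subsection{Proof of Theorem \ref{th2}}
Let $n=k\ell$, so that there are $t=k(p-q+1)\le kp$ votes. Take $r_-=0$ under rule M and $r_-=\min_j\underline r_j$ under rule D. By Lemma \ref{le4} and $m\le(1-2\delta)kp$,
\begin{equation}\label{margin}
F_t-H_t\ge k(p-q)-m\ge k(2\delta p-q)\ge\tfrac32\delta kp\ge4\kappa t .
\end{equation}
Apply Theorem \ref{th1}(a). If $r=0$ under rule M, apply it with arbitrarily small positive $r$; the same remark applies to Corollary \ref{co1}. \qed

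\subsection{Proof of Proposition \ref{pr1}}
Let $v$ be a unit vector. Replace the first $m$ responses by $\beta+Mv$, with $M>\sum_{i\le m}\gamma_i$, and let $\Delta_i'$ be the error of the altered recursion. For $i\le m$ we have $\Delta_i'=v\sum_{k\le i}\gamma_k$. So $\sum_{i\le m}\langle v,\Delta_i'\rangle$ is at least a constant times $m^{2-\alpha}$.

For $i>m$, the coordinate $\langle v,\Delta_i'\rangle$ increases whenever it is below $-1$, so it is always at least $-1-\gamma$. Also $\langle\Delta,\psi(U-\Delta)\rangle\le2-\|\Delta\|$. Thus, if $m$ is so large that $\gamma_m\le1$, the norm decreases by at least $\gamma_i/4$ at each step at which it is at least $4$. Since $\|\Delta_m'\|=O(m^{1-\alpha})$, there is a multiple $i_1$ of $\ell$ with $m\le i_1\le Cm$ such that $\|\Delta_i'\|\le5$ for all $i\ge i_1$.

For $m$ beyond an almost surely finite threshold, Lemma \ref{le6} gives $\sum_{i\le i_1}\|\Delta_i\|\le Cm$, and Lemma \ref{le7} gives $\sum_{i>i_1}\|\Delta_i'-\Delta_i\|\le Cm$. For every $n\ge m$, the sum $\sum_{i\le n}\langle v,\Delta_i'-\Delta_i\rangle$ is therefore at least $c_3m^{2-\alpha}-Cm$, with $c_3>0$. Since $\alpha<1$, the claim follows. \qed

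\subsection{Proof of Theorem \ref{th3}}
Take $r_-,r$ from Lemma \ref{le5}, and put $K_0=A\{1+\log_2(C_0^2r/r_-)\}$. Then $(r_-,r)$ and $(r_-,C_0r)$ are admissible. Admissibility enters Theorem \ref{th1} only through Lemma \ref{le2}, so growing capacities are covered as well once $t$ is large.

Call a clean block \emph{regular} if it has the properties in Lemma \ref{le5}. By the strong law, almost surely at most $\delta k/16$ of the first $k$ blocks are irregular, for all large $k$. Each irregular block lowers the first bound in \eqref{margin} by at most $2p$. Hence $F_t-H_t\ge\delta kp\ge4\kappa t$ with $\theta=\beta$, whenever at most $(1/2-\delta)k\ell$ of the first $k\ell$ observations are altered. By Theorem \ref{th1}(a), the ball at time $k\ell$ then lies within $L_0=(C_0+C_0^2)r$ of $\beta$.

Put $\epsilon_0=\delta/(16\ell)$. If at most $\epsilon_0k\ell$ of these observations are altered, then all but a fraction $\delta/8=\kappa/2$ of the votes come from unaltered regular blocks. By Theorem \ref{th1}(b), the ball contains all points within $r_-/2$ of $\beta$. By Lemma \ref{le6} it contains $\beta_{k\ell}$ and $\bar\beta_{k\ell}$ for large $k$, and these are within distance $1$ of $\beta$. Let $T_0$ be an almost surely finite number of blocks beyond which all these statements hold, as does Lemma \ref{le7} with $L=L_0+1$. It does not depend on the alteration.

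Let $n\ge T_0\ell$. If $m>\epsilon_0n$, then $\|\bar b_n-\bar\beta_n\|\le L\le Lm/(\epsilon_0n)$. Otherwise let $j_0$ be the smallest integer with $j_0\ge T_0$ and $\epsilon_0j_0\ell\ge m$, so that $j_0\ell\le n$. At each block end from $j_0\ell$ to $n$, the ball contains both clean iterates. The projections therefore increase neither $\|b_i-\beta_i\|$ nor $\|\bar b_i-\bar\beta_i\|$, and they leave both at most $L$. Before projection,
\[
i(\bar b_i-\bar\beta_i)=(i-1)(\bar b_{i-1}-\bar\beta_{i-1})+(b_i-\beta_i).
\]
Summing and applying Lemma \ref{le7}, we find
\[
n\|\bar b_n-\bar\beta_n\|\le j_0\ell L+C(j_0+m)\le C(m+T_0).
\]
This proves \eqref{main} with $T=T_0\ell$. The argument applies equally to the random weights of Section \ref{sec4}, with $T$ then depending on them too. \qed

\subsection{Proof of Theorem \ref{th4}}
Put $Z_i=\Gamma^{-1}\tilde X_i\psi(U_i)$. These vectors are independent, identically distributed, bounded and centred, with covariance $\Omega$. Apply \eqref{main} and Lemma \ref{le6} with both choices of weights. Since $m_n=o(\sqrt n)$,
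\[
\sqrt n(\bar b_n-\beta)=n^{-1/2}\sum_{i\le n}Z_i+o_p(1),\qquad
\sqrt n(\bar b_n^*-\bar b_n)=n^{-1/2}\sum_{i\le n}(\omega_i-1)Z_i+o_p(1).
\]
The first assertion follows from the central limit theorem in Hilbert space.

Given the data, the second sum is a Rademacher sum of bounded vectors. Almost surely, its finite-dimensional projections converge to those of $N(0,\Omega)$, by the Lindeberg theorem and the strong law. Let $Q_k$ project onto the orthogonal complement of the first $k$ vectors of an orthonormal basis. The conditional second moment of the sum after applying $Q_k$ is $n^{-1}\sum_i\|Q_kZ_i\|^2$. This converges to $\E\|Q_kZ_1\|^2$, which tends to zero as $k\to\infty$. So the conditional laws converge weakly in $\H^d$, almost surely. By Markov's inequality, the $o_p(1)$ remainder is also conditionally negligible in probability. \qed

\end{document}
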